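# A Diffuse Top-K Router Trains for K/2 Experts under Squared Loss and Small Gate Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Backpropagation through a top-$K$ Mixture-of-Experts (MoE) layer holds the active experts fixed, so it does not return the gradient of the expected loss. We ask whether it returns the gradient of something else. We study one layer with $M$ bounded experts, squared loss, and Gumbel gate noise of scale $\sigma$. Routing is *diffuse*: the scores stay within a constant multiple of $\sigma$.

Up to $O(K/M)$, the mean router update is the gradient of an explicit objective. **This objective is the loss of the same layer with $K/2$ active experts**, exactly for $K=2$, and up to $O(K/M+\sigma^2/K)$ for even $K$ and $\sigma\le 1/4$.

With fixed experts and free, clipped logits, SGD minimizes this objective globally as $M$ and the number of steps per expert grow. We determine the worst-case factor that it then loses in the true top-$K$ loss. As $\sigma\to0$ the factor is $4(K-1)/(3K-4)$, which falls from $2$ to $4/3$, the price of anarchy of affine selfish routing.

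For $K\ge3$, a label-free term in the router's loss removes the mismatch up to $O(K/M)$. In the many-expert, small-noise limit, quadratics are the only $C^2$ losses for which the router update is always a gradient.

## 1. Introduction

Sparse MoE layers increase the size of a model without a matching increase in its cost per token (Shazeer et al., 2017). A gate scores $M$ experts, the best $K$ are evaluated, and their outputs are averaged with softmax weights. Training differentiates the weights and treats the selection as a constant.

A recent convergence analysis [S] isolates what this omits. It splits the loss change of an SGD step into a part computed with frozen routes and a remainder, the *routing-induced discrepancy*. Its $O((1+M/K)/\sqrt T)$ rate relies on the bounds for these remainders having a bounded sum.

Treating the discrepancy as an error leaves a question open. **Does the discrepancy change the objective, and if so, which loss is the router minimizing?** We answer this for one layer with squared loss and diffuse noisy routing. Our contributions are the following.

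- **The router's objective.** Up to $O(K/M)$, the experts follow the gradient of a squared bias plus $a$ times a variance. The router follows that of the same squared bias plus $b$ times the variance. As $\sigma\to0$, we have $a\to1/K$ and $b\to2/K$. For large $K$, the ratio $b/a$ tends to $2$ exactly when $\sigma\le1/2$.
- **Convergence.** With fixed experts and a smooth router, SGD has mean squared gradient $O(T^{-1/2}+(K/M)^2)$ for the router's objective. For $K\ge3$, a corrected update gives the same bound for the many-expert top-$K$ loss, with all parameters trained.
- **The price of frozen routing.** With fixed experts and free clipped logits, we give a tight asymptotic approximation ratio against the best router in the same class.
- **Other losses.** In the many-expert, small-noise limit, the extra variance penalty persists to leading order in $1/K$ for every loss with Lipschitz Hessian. Only quadratic losses always admit a router objective.

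## 2. Related Works

The missing selection gradient is well known. Liu et al. (2023) approximate it by numerical integration rules, and Zhao et al. (2026) use subset marginals. Yoon et al. (2026) examine empirically the routes that training leaves unevaluated.

Apart from [S], the closest convergence result is due to Gong et al. (2026). For a related sampled gate, they add a policy gradient with weight $\lambda$ and obtain a stationarity floor $3(1-\lambda)^2R_{\max}^2$, where $R_{\max}$ bounds that gradient. Ordinary backpropagation is the case $\lambda=0$, where the floor does not vanish and the limit is not identified. Xu et al. (2026) study router dynamics with fixed experts and squared loss under dense routing, where no term is missing.

Several older ideas enter our analysis:

- Jacobs et al. (1991) contrasted the error of a mixture with the average error of its members. Our objectives interpolate between the two.
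- Straight-through estimators are known to be biased on quadratics (Shekhovtsov & Yanush, 2021).
- Our correction is the ensemble ambiguity of Krogh & Vedelsby (1995), which also underlies negative correlation learning (Liu & Yao, 1999). What is new is its coefficient and its use on the router alone.
- The constant $4/3$ for selfish routing is due to Roughgarden & Tardos (2002). Our upper bound adapts the variational argument of Correa et al. (2004), and our example is modeled on Pigou's network.

## 3. Problem Formulation

### 3.1. Forward Computation with a Noisy Gate

Fix a token with target $y\in\mathbb R^n$. Let $u_m=E_m-y$ be the residual of expert $m$.

**(1) Routing.** Write the scores as $\sigma\theta_m$, and call $\theta\in\mathbb R^M$ the logits. With independent standard Gumbel variables $\xi_m$, the active set $\mathcal A$ indexes the $K$ largest values of $\theta_m+\xi_m$. This samples $K$ experts without replacement from $p=\operatorname{softmax}(\theta)$ (Kool et al., 2019).

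**(2) Weighting.** As in Shazeer et al. (2017), the noisy scores are normalized over the active set:

$$\pi_m=\mathbf 1\{m\in\mathcal A\}\,\frac{e^{\sigma(\theta_m+\xi_m)}}{\sum_{j\in\mathcal A}e^{\sigma(\theta_j+\xi_j)}}.\tag{1}$$

We allow the limiting value $\sigma=0$, which gives equal weights.

**(3) Loss.** Put $u(\pi)=\sum_m\pi_mu_m$ and $f(\pi)=\|u(\pi)\|^2$. The expected top-$K$ loss is $F_K=\mathbb E f(\pi)$.

### 3.2. SGD with Frozen Routing

With $\mathcal A$ held fixed, the derivatives of $f$ with respect to the $m$-th score and the $m$-th expert output are

$$g_m(\pi)=2\pi_m\langle u(\pi),u_m-u(\pi)\rangle,\qquad h_m(\pi)=2\pi_mu(\pi).\tag{2}$$

Backpropagation passes these to the gate and to the experts, respectively. We write $\bar g=\mathbb E g(\pi)$. Training uses $2\le K\le M$, since $g=0$ when $K=1$.

## 4. Convergence Analysis

### 4.1. Motivations

Raising a score makes an expert both heavier and more often selected, and (2) sees only the first effect. Either change moves the mean output linearly. However, the expert's contribution to the output variance is linear in its frequency and quadratic in its weight. This suggests that backpropagation charges twice for variance. Table 1 places the resulting analysis beside the closest ones.

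*Table 1. Analyses of SGD with frozen routing.*

| Reference | Setting | Omitted term | Conclusion |
|---|---|---|---|
| [S] | Deep, deterministic gate | Summable error | Stationarity for the training loss |
| Gong et al. (2026) | One layer, sampled gate | Bounded bias | Stationarity up to a constant floor |
| This work | One layer, diffuse gate, squared loss | Computed up to $O(K/M)$ | A different objective, with a tight price |

### 4.2. The Objective of the Router

**Assumption 1.** The residuals satisfy $\|u_m\|\le1$.

**Assumption 2 (diffuse routing).** The logits satisfy $|\theta_m|\le\Lambda$.

Set $\kappa=e^{2\Lambda}$ and $\delta=(K-1)\kappa/M$. Define

$$\mu=\sum_mp_mu_m,\qquad S=\sum_mp_m\|u_m\|^2,\qquad V=S-\|\mu\|^2,$$

$$\Phi_\lambda=\|\mu\|^2+\lambda V=(1-\lambda)\|\mu\|^2+\lambda S.\tag{3}$$

For $\lambda\in[0,1]$, the function $\Phi_\lambda$ is convex in $p$ and takes values in $[0,1]$. Note that $\Phi_1=F_1$.

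Let $X_1,\dots,X_K$ be independent standard exponentials, and put

$$\omega_k=\frac{e^{\sigma X_k}}{\sum_je^{\sigma X_j}},\qquad a=\mathbb E\sum_k\omega_k^2,\qquad b=\frac{2}{1-a}\,\mathbb E\sum_k\omega_k^2(1-\omega_k).\tag{4}$$

The constants $a=a_K$ and $b=b_K$ depend only on $K$ and $\sigma$.

The *limit gate* is $\tilde\pi=\sum_k\omega_ke_{J_k}$. Here $e_m$ is the $m$-th basis vector, and $J_1,\dots,J_K$ are drawn from $p$ independently of each other and of $\omega$. Appendix A couples it to (1) with mean error at most $\delta$. In particular, it is the exact limit of (1) when each expert is replaced by many copies sharing a logit.

**Theorem 1.** Under Assumptions 1 and 2,

$$|F_K-\Phi_a|\le2\delta,\qquad \sum_m\|\mathbb Eh_m(\pi)-\nabla_{u_m}\Phi_a\|\le4\delta,$$

$$\|\bar g-(1-a)\nabla_\theta\Phi_b\|_1\le10\delta.\tag{5}$$

For the limit gate, all three errors are zero for every $\theta$.

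*Proof.* See Appendix A.

**Proposition 1.** Let $K\ge2$.

1. For every $\sigma\ge0$, we have $1/K\le a<b\le1$, and $b=1$ if and only if $K=2$.
2. If $\sigma\le1/4$, then $|a-1/K|\le4\sigma^2/K$ and $|b-2/K|\le8\sigma^2/K$.
3. For fixed $\sigma>0$ and $K\to\infty$,
$$1-a\to\min\{1,1/\sigma\},\qquad \frac ba\to\frac{\min\{2\sigma,1\}}{\min\{\sigma,1\}}.$$
If $\sigma<1/2$, then also $b_K/a_{K/2}\to1$ along even $K$.

*Proof.* See Appendix B.

**Corollary 1 (the $K/2$ law).** If $K=2$, then $\Phi_b=F_1$ for every $\sigma$. If $K$ is even, $\sigma\le1/4$, and Assumptions 1 and 2 hold, then

$$|\Phi_b-F_{K/2}|\le\delta+16\sigma^2V/K.$$

*Proof.* For $K=2$, use $b=1$. For even $K\ge4$, Theorem 1 applied with $K/2$ gives $|F_{K/2}-\Phi_{a_{K/2}}|\le\delta$. Proposition 1 gives $|b_K-a_{K/2}|\le16\sigma^2/K$. ∎

**Remark 1.** In the limit, a top-2 router judges each expert by its error when used alone. It gives no credit to two experts whose errors cancel, although it is trained on their mixture. For general $K$ and small $\sigma$, the gap $\Phi_b-\Phi_a$ is about $V/K$, so it dominates $\delta$ once $M\gg\kappa K^2/V$.

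**Remark 2.** Theorem 1 evaluates the discrepancy of [S] in continuous time. Fix the experts and move the logits along a $C^1$ path in $[-\Lambda,\Lambda]^M$. The accumulated discrepancy is the change in $F_K$ minus $\sigma\int\langle\bar g,\dot\theta\rangle$. Up to $\delta(4+10\sigma\int\|\dot\theta\|_\infty)$, it equals the change in $\Phi_a-\sigma(1-a)\Phi_b$. For the limit gate it therefore telescopes and stays bounded on every path. Even so, it changes where training ends.

### 4.3. Convergence Rate and a Corrected Update

Now let $\theta_m$ and $u_m$ depend on parameters $w$ and on a token from a finite dataset. Let $\Phi_\lambda(w)$ be the dataset average of (3).

**Assumption 3.** Each $\theta_m$ and $u_m$ is $C^2$ in $w$, with first and second derivatives of operator norm at most $l$.

SGD averages a direction $G$ over an i.i.d. batch with fresh gate noise, and steps against it with learning rate $\eta$. Up to a constant factor, the standard router direction is

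$$G^{\rm std}=\frac1{1-a}\sum_mg_m(\pi)\nabla_w\theta_m.$$

For $K\ge3$, let $g^c$ be the frozen-routing derivative, with respect to the scores, of

$$f(\pi)-c\sum_m\pi_m\Big\|E_m-\sum_j\pi_jE_j\Big\|^2,\qquad c=\frac{b-a}{1-b}.\tag{6}$$

The added term involves neither the label nor an inactive expert. At $\sigma=0$ its coefficient is $c=1/(K-2)$. The corrected direction is

$$G^{\rm cor}=\frac1{1-a}\sum_mg^c_m(\pi)\nabla_w\theta_m+\sum_m(\partial_wu_m)^{\top}h_m(\pi).$$

**Theorem 2.** Let Assumptions 1–3 hold for all parameters and tokens, and take $\eta=T^{-1/2}$. Then

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi_\lambda(w^t)\|^2\le C\,(T^{-1/2}+\delta^2)$$

in each of the following cases:

1. The residuals do not depend on $w$, SGD uses $G^{\rm std}$, and $\lambda=b$.
2. $K\ge3$, SGD uses $G^{\rm cor}$, and $\lambda=a$.

The constant $C$ depends only on $l$, $K$ and $\sigma$. If $\sigma\le1/4$, it depends only on $l$.

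*Proof.* See Appendix C.

**Remark 3.** No surrogate loss of the mixture weights repairs $K=2$. Take the limit gate with two experts and any $C^1$ surrogate $\psi(\tilde\pi_1)$ that does not depend on $\theta$. Its derivative with respect to the first score is $\tilde\pi_1(1-\tilde\pi_1)\psi'(\tilde\pi_1)$, which vanishes unless $J_1\ne J_2$. The mean is thus a constant times $p_1(1-p_1)$ and never changes sign. For residuals $\pm1$, however, the loss $\Phi_a=a+(1-a)(2p_1-1)^2$ has an interior minimum.

### 4.4. The Price of Frozen Routing

To separate the effect of the update from that of the router's architecture, fix one token and its experts, and train the logits directly:

$$\theta^{t+1}=\operatorname{clip}_{[-\Lambda,\Lambda]}\big(\theta^t-\eta\,g(\pi^t)\big),\qquad \eta=\tfrac14\sqrt{M/T}.\tag{7}$$

The starting point is any point of $[-\Lambda,\Lambda]^M$, and all minima below are over this box. Define

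$$\varepsilon=\frac{\kappa^2}{1-a}\Big(12\sqrt{M/T}+10\delta\Big),\qquad \rho=\Big(1-\frac{(1-a/b)^2}{1-a}\Big)^{-1}.$$

**Theorem 3.** Under Assumption 1, for $T\ge M$, the iterates (7) satisfy

$$\frac1T\sum_{t<T}\mathbb E\Phi_b(\theta^t)\le\min\Phi_b+\varepsilon,\tag{8}$$

$$\frac1T\sum_{t<T}\mathbb EF_K(\theta^t)\le\rho\,\big(\min F_K+4\delta+4\sqrt\varepsilon\big).\tag{9}$$

The factor $\rho$ is optimal for every $K\ge2$ and $\sigma\ge0$. Specifically, let $0<\rho'<\rho$. There are $\Lambda$, $\zeta>0$ and three vectors in the unit disk with the following property. If each vector is the residual of $M/3$ experts, and $M$ and $T/M$ are large enough, then the left side of (9) is at least $\rho'\min F_K+\zeta$.

*Proof.* See Appendix D.

**Corollary 2.** At $\sigma=0$, and in the limit $\sigma\to0$,

$$\rho=\frac{4(K-1)}{3K-4}.$$

For fixed $\sigma$ and $K\to\infty$,

$$\rho\to\begin{cases}4/3,&\sigma\le1/2,\\ 1/(\sigma(2-\sigma)),&1/2\le\sigma\le1,\\ 1,&\sigma\ge1.\end{cases}$$

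*Proof.* Substitute Proposition 1 into the definition of $\rho$. ∎

**Remark 4.** For $\sigma<1$, activating more experts does not remove the worst-case relative loss. The constant $4/3$ has a structural cause. At $\sigma=0$,

$$\Phi_a=\Big(1-\frac1K\Big)\|\mu\|^2+\frac SK,\qquad \frac{\Phi_b}2=\Big(\frac12-\frac1K\Big)\|\mu\|^2+\frac SK.$$

The router keeps the part of the cost that is linear in $p$ and, for large $K$, halves the quadratic part. Selfish traffic with affine delays minimizes the same modification of total travel time.

### 4.5. Other Noise Laws and Losses

**Corollary 3.** Fix $K$, $\Lambda$ and $s>0$. Replace the noisy scores in Section 3.1 by $s(\theta_m/\sqrt{2\log M}+\xi_m)$, with independent standard Gaussian $\xi_m$. Then Theorems 1–3 and Corollary 1 hold with $\sigma=0$, that is, with $a=1/K$ and $b=2/K$, and with $\delta$ replaced by a quantity that tends to zero as $M\to\infty$. The identity $\Phi_b=F_1$ at $K=2$ holds up to this error.

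*Proof.* See Appendix E.

For a general loss $\ell\in C^2(\mathbb R^n)$, consider the limit gate with $\sigma=0$. Put $Y=u(\tilde\pi)$, $d_m=u_m-\mu$, and

$$F^\ell=\mathbb E\ell(Y),\qquad \bar g^\ell_m=\mathbb E\,\tilde\pi_m\langle\nabla\ell(Y),u_m-Y\rangle.$$

**Theorem 4.** Let $K\ge2$, and use the limit gate with $\sigma=0$.

1. Suppose that Assumption 1 holds and $\nabla^2\ell$ is $L$-Lipschitz. With $H=\nabla^2\ell(\mu)$ and $V_H=\sum_jp_jd_j^\top Hd_j$,
$$\frac{\bar g^\ell_m}{1-1/K}=\partial_{\theta_m}F^\ell+\frac{p_m}{2K}\big(d_m^\top Hd_m-V_H\big)+O\big(p_mLK^{-3/2}\big),$$
where the implied constant is absolute.
2. The field $\bar g^\ell$ is a gradient in $\theta\in\mathbb R^3$ for every choice of three residuals in $\mathbb R^n$ if and only if $\ell$ is a polynomial of degree at most two.

*Proof.* See Appendix F.

**Remark 5.** The extra term in part 1 is the gradient of $V_H/(2K)$ with $H$ held fixed. The same quantity is the leading term of $F^\ell-\ell(\mu)$, so the router again counts this cost twice. Part 2 explains the restriction to squared loss in the earlier results: for other losses, a router objective need not exist.

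## 5. A Worked Example

We report no experiments, but the effect can be checked by hand. Take the limit gate with $K=4$ and $\sigma=0$. One generalist has residual $(1,0)$, and two specialists have residuals $(1/3,\pm\sqrt{20}/3)$. Rescaling these to meet Assumption 1 changes no ratio.

If the specialists share probability $q$ equally, then (3) gives

$$\Phi_{1/4}=\frac23+\frac{(1-q)^2}{3},\qquad \Phi_{1/2}=1+\frac{2q^2}9.$$

The first function is the loss of the model, and the second is the objective of its router. The mean training flow preserves the symmetry and drives $q$ to zero. The actual loss therefore **increases throughout training**, from arbitrarily near $2/3$ to $1$. The ratio $3/2$ matches Corollary 2.

## 6. Conclusion

For one diffusely routed layer with squared loss, the routing-induced discrepancy changes the router's objective. With many experts and small gate noise, the new objective is the top-$K/2$ loss. For fixed experts and free clipped logits, the worst-case cost of this change is a factor $4(K-1)/(3K-4)$ in the same limit. An explicit correction exists for $K\ge3$.

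The results require noise comparable to the score differences, and their constants grow exponentially in $\Lambda$. They do not cover deterministic or sharply concentrated routers. For uncorrected joint training, Theorem 1 shows that the gate and the experts descend different objectives, and we do not prove that this two-player dynamics converges.

## A. Proof of Theorem 1

**Lemma 1.** The gates can be coupled so that $\mathbb E\|\pi-\tilde\pi\|_1\le(K-1)\|p\|_2^2$. Under Assumption 2, this is at most $\delta$.

*Proof.* We use the standard exponential-race form of Gumbel sampling. Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process with independent marks $J_k\sim p$. The first arrival times $\tau_m$ of the marks are independent exponentials with rates $p_m$. Hence $\xi_m=-\log(p_m\tau_m)$ are independent standard Gumbels, and $\theta_m+\xi_m$ equals $-\log\tau_m$ plus a common constant.

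Gate (1) therefore keeps the first $K$ arrivals with new marks and weights them in proportion to $\Gamma_k^{-\sigma}$. Keeping the first $K$ arrivals regardless of repetition gives the limit gate. Indeed, $(\Gamma_k/\Gamma_{K+1})_{k\le K}$ are uniform order statistics, so the resulting weights have the law (4), sorted as $\omega_1\ge\dots\ge\omega_K$.

Let $I$ be the set of $k\le K$ whose mark has appeared earlier. Gate (1) replaces these arrivals by later ones, which cannot increase the normalizing sum. Every retained arrival thus keeps at least its weight, and

$$\|\pi-\tilde\pi\|_1\le2\sum_{k\in I}\omega_k.$$

The marks are independent of the weights, and $\Pr(k\in I)\le(k-1)\|p\|_2^2$. Since the weights decrease, $\sum_k(k-1)\omega_k\le(K-1)/2$. This proves the first claim. The second follows from $\|p\|_2^2\le\max_mp_m\le\kappa/M$. ∎

**The limit gate.** Put $d_m=u_m-\mu$. The vectors $d_{J_k}$ are independent and centered, with mean squared norm $V$. Hence $\mathbb Ef(\tilde\pi)=\|\mu\|^2+aV=\Phi_a$. The law of $\tilde\pi$ does not involve the residuals, so differentiating gives $\mathbb Eh_m(\tilde\pi)=\nabla_{u_m}\Phi_a$.

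For the router, condition on $\omega$ and on $J_k=m$. With $Z=\sum_{j\ne k}\omega_jd_{J_j}$,

$$u(\tilde\pi)=\mu+\omega_kd_m+Z,\qquad u_m-u(\tilde\pi)=(1-\omega_k)d_m-Z.$$

The conditional mean of their inner product is

$$(1-\omega_k)\langle\mu,d_m\rangle+\omega_k(1-\omega_k)\|d_m\|^2-V\sum_{j\ne k}\omega_j^2.$$

Multiply by $2p_m\omega_k$, sum over $k$, and average over $\omega$. Since $\sum_k\omega_k\sum_{j\ne k}\omega_j^2=\sum_j\omega_j^2(1-\omega_j)$, we obtain

$$\mathbb Eg_m(\tilde\pi)=(1-a)\,p_m\big[2\langle\mu,d_m\rangle+b(\|d_m\|^2-V)\big].$$

We have $\partial_{\theta_m}\mu=p_md_m$ and $\partial_{\theta_m}V=p_m(\|d_m\|^2-V)$. The right side is therefore $(1-a)\partial_{\theta_m}\Phi_b$.

**Finite $M$.** Let $\pi,\pi'$ be probability vectors and $r=\|\pi-\pi'\|_1$. Then $\|u(\pi)\|\le1$ and $\|u(\pi)-u(\pi')\|\le r$. The inner product in (2) has absolute value at most $2$ and changes by at most $3r$. Consequently $\|g\|_1\le4$, and

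$$|f(\pi)-f(\pi')|\le2r,\qquad \sum_m\|h_m(\pi)-h_m(\pi')\|\le4r,\qquad \|g(\pi)-g(\pi')\|_1\le10r.$$

Lemma 1 now gives the three bounds. ∎

## B. Proof of Proposition 1

**Part 1.** Cauchy–Schwarz gives $a\ge1/K$. We can rewrite (4) as

$$b=\frac{\mathbb E\sum_{j\ne k}\omega_j\omega_k(\omega_j+\omega_k)}{\mathbb E\sum_{j\ne k}\omega_j\omega_k}.$$

All weights are positive, so $b\le1$, with equality exactly when $K=2$. If $\sigma=0$, then $a=1/K<2/K=b$.

Let $\sigma>0$ and $\omega_*=\min_k\omega_k$. By memorylessness, setting $X_1=0$ gives $\omega_1$ the law of $\omega_*$. Apply the identity $\mathbb E\psi'(X_1)=\mathbb E\psi(X_1)-\psi(0)$ to $\omega_1$ and to $\omega_1^2$, with the other variables fixed. Averaging and multiplying by $K$ yields

$$\sigma(1-a)=1-K\,\mathbb E\omega_*,\qquad \sigma(1-a)\,b=a-K\,\mathbb E\omega_*^2.\tag{10}$$

Thus $\sigma(1-a)(b-a)=K\,\mathbb E[\omega_*(a-\omega_*)]$. This is positive because $\omega_*<1/K\le a$ almost surely.

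**Part 2.** Put $W=K\omega_1\in[0,K]$ and $\nu=\mathbb E(W-1)^2$. Use $\mathbb EW=1$ and $W^3=1+3(W-1)+(W-1)^2(W+2)$ to get

$$a=\frac{1+\nu}K,\qquad (1-a)\Big(b-\frac2K\Big)=\frac2K\,\mathbb E\Big[(W-1)^2\Big(1-\frac{W+1}K\Big)\Big].$$

The last expectation has absolute value at most $\nu$.

Let $v_k=e^{\sigma X_k}$, with average $\bar v\ge1$. Then $|W-1|\le|v_1-\bar v|$, so $\nu\le(1-1/K)\operatorname{Var}v_1$. For $\sigma\le1/4$,

$$\operatorname{Var}v_1=\frac{\sigma^2}{(1-2\sigma)(1-\sigma)^2}\le\frac{32\sigma^2}9\le\frac29.$$

Hence $1-a\ge\frac89(1-1/K)$, and both estimates follow.

**Part 3.** By the strong law, $K\omega_*=\min_kv_k/\bar v\to(1-\sigma)_+$ almost surely. Since $K\omega_*\le1$, its moments converge as well. The first identity in (10) gives $\sigma(1-a)\to\min\{\sigma,1\}$.

Next consider $Ka=\mathbb EW^2\ge1$. For $\sigma<1$, we have $W\to(1-\sigma)v_1$ and $W\le v_1$. If $\sigma<1/2$, dominated convergence gives $Ka\to(1-\sigma)^2/(1-2\sigma)$. If $1/2\le\sigma<1$, Fatou's lemma gives $Ka\to\infty$. If $\sigma\ge1$, then $\mathbb E(K\omega_*)^2\to0$.

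In every case $\mathbb E(K\omega_*)^2/(Ka)\to(1-2\sigma)_+$. By (10),

$$\frac ba=\frac{1-\mathbb E(K\omega_*)^2/(Ka)}{\sigma(1-a)}\to\frac{\min\{2\sigma,1\}}{\min\{\sigma,1\}}.$$

For $\sigma<1/2$, the convergence of $Ka_K$ also gives $a_{K/2}/a_K\to2$, which proves the last claim. ∎

## C. Proof of Theorem 2

**Smoothness.** Along any unit direction in parameter space, $\dot p_m=p_m(\dot\theta_m-\sum_jp_j\dot\theta_j)$. Hence $|\dot p_m|\le2lp_m$ and $|\ddot p_m|\le(6l^2+2l)p_m$. The first two derivatives of $\mu$ and $S$ are therefore bounded in terms of $l$ alone. So $\Phi_\lambda$ has an $L_0$-Lipschitz gradient for all $\lambda\in[0,1]$, with $L_0=L_0(l)$.

**Case 1.** We have $\|G^{\rm std}\|\le4l/(1-a)$. By (5), its mean is within $10l\delta/(1-a)$ of $\nabla\Phi_b$.

**Case 2.** Put $q(\pi)=\sum_m\pi_m\|u_m\|^2$. The loss (6) equals $(1+c)f-cq$. The derivative of $q$ with respect to the $m$-th score is $\pi_m(\|u_m\|^2-q(\pi))$. As a vector, it is bounded by $1$ and $2$-Lipschitz in the $\ell_1$ norm. Conditioning as in Appendix A, its mean under the limit gate is

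$$(1-a)p_m(\|u_m\|^2-S)=(1-a)\partial_{\theta_m}\Phi_1.$$

The choice of $c$ makes $(1+c)\Phi_b-c\Phi_1=\Phi_a$. Therefore

$$\|\mathbb Eg^c(\pi)-(1-a)\nabla_\theta\Phi_a\|_1\le(10+12c)\delta,\qquad \|g^c\|_1\le4+5c.$$

Combine this with the expert bound in Theorem 1, the bound $\sum_m\|h_m\|\le2$, and the chain rule.

In both cases we obtain $\|G\|\le C_1$ and $\|\mathbb EG-\nabla\Phi_\lambda\|\le C_1\delta$, where $C_1$ depends only on $l$, $1/(1-a)$ and, in case 2, $c$. For $\sigma\le1/4$, Appendix B gives $1-a\ge4/9$, and $c\le6$ when $K\ge3$.

**Descent.** The usual argument for biased SGD (Ajalloeian & Stich, 2020) now applies. By smoothness and Young's inequality,

$$\mathbb E\Phi_\lambda(w^{t+1})\le\mathbb E\Phi_\lambda(w^t)-\frac\eta2\mathbb E\|\nabla\Phi_\lambda(w^t)\|^2+\frac\eta2C_1^2\delta^2+\frac{L_0\eta^2C_1^2}2.$$

Sum over $t$ and use $0\le\Phi_\lambda\le1$. ∎

## D. Proof of Theorem 3

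**Global convergence.** Let $\theta^\circ$ minimize $\Phi_b$ on the box, and let $p^\circ$ be its softmax. We use the Itakura–Saito divergence, as suggested by the correspondence between reparameterization and mirror descent (Amid & Warmuth, 2020):

$$Q(\theta)=\sum_m\big(e^{\theta^\circ_m-\theta_m}-(\theta^\circ_m-\theta_m)-1\big).$$

On the box, $0\le Q\le\kappa M$ and $\|\nabla Q\|_\infty\le\kappa$. Clipping cannot increase $Q$, because each summand is convex with its minimum in $[-\Lambda,\Lambda]$.

Let $\phi=\nabla_p\Phi_b$, so that $\partial_{\theta_m}\Phi_b=p_m(\phi_m-\langle\phi,p\rangle)$. By convexity in $p$,

$$\langle\nabla Q,\nabla_\theta\Phi_b\rangle=\frac{\sum_me^{\theta^\circ_m}}{\sum_me^{\theta_m}}\,\langle\phi,p-p^\circ\rangle\ge\frac{\Phi_b(\theta)-\min\Phi_b}\kappa.$$

Before clipping, a step has $\ell_1$ norm at most $4\eta=\sqrt{M/T}\le1$. Along it, $\|\nabla^2Q\|\le3\kappa$. Write $\epsilon_t=\Phi_b(\theta^t)-\min\Phi_b$. Then (5) gives

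$$\mathbb EQ(\theta^{t+1})\le\mathbb EQ(\theta^t)-\frac{\eta(1-a)}\kappa\,\mathbb E\epsilon_t+10\eta\kappa\delta+\frac{2\kappa M}T.$$

Summing over $t$ proves (8).

**Upper bound.** Softmax maps the box onto the convex set of probability vectors satisfying $p_i\le\kappa p_j$ for all $i,j$. Take $p,p'$ in this set. Put $\epsilon=\Phi_b(p)-\min\Phi_b$, $\Delta=\mu'-\mu$, and

$$D=2(1-b)\langle\mu,\Delta\rangle+b(S'-S).$$

For $r\in(0,1]$,

$$-\epsilon\le\Phi_b(p+r(p'-p))-\Phi_b(p)\le rD+4r^2.$$

Taking $r=\sqrt\epsilon/2$, or $r\to0$ if $\epsilon=0$, gives $D\ge-4\sqrt\epsilon$.

Let $\gamma=(1-a/b)^2/(1-a)$. Since $0<a<b\le1$, we have $\gamma\le1-a<1$, and $\rho=1/(1-\gamma)$. Completing the square,

$$\begin{aligned}\Phi_a(p')-\Phi_a(p)&=(1-a)\|\Delta\|^2+2\Big(1-\frac ab\Big)\langle\mu,\Delta\rangle+\frac abD\\&\ge-\gamma\|\mu\|^2-4\sqrt\epsilon.\end{aligned}$$

As $\|\mu\|^2\le\Phi_a(p)$, it follows that $\Phi_a(p)\le\rho(\min\Phi_a+4\sqrt\epsilon)$. Apply this at each iterate. Jensen's inequality, (8), and $|F_K-\Phi_a|\le2\delta$ then give (9).

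**Tightness.** Define

$$v=\frac{a(1-b)}{b(1-a)}\in[0,1),\qquad z_0=\sqrt{\frac{(1-v)(2-b+bv)}b}.$$

Substitution shows that $v^2+az_0^2=1-(1-a)(1-v)^2=1/\rho$. Choose $z>z_0$ with $\rho'(v^2+az^2)<1$. Use the residuals $r(1,0)$ and $r(v,\pm z)$, where $r>0$ is small enough for Assumption 1. Each $\Phi_\lambda$ depends only on the three group masses, and is Lipschitz in them with an absolute constant.

Let $q$ be the total mass of the last two groups. At $q=0$, both $\Phi_a$ and $\Phi_b$ equal $r^2$. From that point, the derivative of $\Phi_b$ toward either other group is

$$r^2\big[2(1-b)(v-1)+b(v^2+z^2-1)\big]=r^2b(z^2-z_0^2)=:\alpha>0.$$

By convexity, $\Phi_b\ge r^2+\alpha q$ everywhere.

The box realizes the masses $(1,0,0)$ and $(0,\frac12,\frac12)$ to within $O(1/\kappa)$, uniformly in $M$. Hence

$$\min\Phi_b\le r^2+O(1/\kappa),\qquad \min F_K\le r^2(v^2+az^2)+O(1/\kappa)+2\delta.$$

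By (8), the time average of $\mathbb Eq$ is $O((\varepsilon+1/\kappa)/\alpha)$. The left side of (9) is therefore at least $r^2-O((\varepsilon+1/\kappa)/\alpha)-2\delta$.

Choose $\Lambda$ large, and then $M$ and $T/M$ large. The claim follows with $\zeta=\frac12r^2\big(1-\rho'(v^2+az^2)\big)$. ∎

## E. Proof of Corollary 3

Apart from the identity $\Phi_1=F_1$, the earlier proofs use the gate only through Lemma 1. It suffices to couple the Gaussian gate to the limit gate with $\sigma=0$, for each fixed $K\ge1$, with mean $\ell_1$ error $o(1)$ uniformly on the box.

Let $\mathcal N$ be the normal distribution function and $\beta=\sqrt{2\log M}$. The classical limit for normal extremes (de Haan & Ferreira, 2006, Chapter 1) states that the decreasing functions

$$U_M(t)=\beta\big[\mathcal N^{-1}(e^{-t/M})-\mathcal N^{-1}(e^{-1/M})\big]$$

converge to $-\log t$, locally uniformly on $(0,\infty)$.

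In the race of Lemma 1, set $\xi_m=\mathcal N^{-1}(e^{-p_m\tau_m})$. These are independent standard Gaussians. After multiplication by $\beta/s$ and a common shift, the noisy scores are

$$\log(Mp_m)+U_M(Mp_m\tau_m),\qquad Mp_m\in[1/\kappa,\kappa].$$

With probability $1-O(K^2\kappa/M)$, the first $K$ marks are distinct. For fixed arrival times, their rescaled scores are then $-\log\Gamma_k+o(1)$. By monotonicity, every other rescaled score is at most $-\log\Gamma_{K+1}+o(1)$. Both estimates are uniform in $\theta$ and in the marks.

Thus, with probability tending to one, the active set is $\{J_1,\dots,J_K\}$. Its original score differences are $O_P(1/\beta)$, so its weights tend to $1/K$ in probability. Since $\|\pi-\tilde\pi\|_1\le2$, the mean error tends to zero. ∎

## F. Proof of Theorem 4

**Part 1.** Let $\mathbb E_m$ denote expectation given $J_1=m$. Take an independent $J'\sim p$ and put $Y'=Y+(d_{J'}-d_m)/K$. By exchangeability,

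$$\frac{\bar g^\ell_m}{(1-1/K)p_m}=\mathbb E_m\langle\nabla\ell(Y),d_m-d_{J_2}\rangle,\qquad \frac{\partial_{\theta_m}F^\ell}{p_m}=K\,\mathbb E_m[\ell(Y)-\ell(Y')].\tag{11}$$

Both expressions are linear in $\ell$. Split $\ell$ into its second-order Taylor polynomial at $\mu$ and a remainder $R$. For the polynomial, the two expressions are

$$\langle\nabla\ell(\mu),d_m\rangle+\frac{d_m^\top Hd_m-V_H}K\quad\text{and}\quad\langle\nabla\ell(\mu),d_m\rangle+\frac{d_m^\top Hd_m-V_H}{2K}.\tag{12}$$

Within distance $2/K$ of $Y$, we have $\|\nabla^2R\|\le L(\|Y-\mu\|+2/K)$. This bound has conditional mean $O(LK^{-1/2})$. The vector $d_{J_2}$ is centered and independent of $Y-d_{J_2}/K$, so

$$\mathbb E_m\langle\nabla R(Y),d_{J_2}\rangle=\mathbb E_m\langle\nabla R(Y)-\nabla R(Y-d_{J_2}/K),d_{J_2}\rangle=O(LK^{-3/2}).$$

Likewise, $d_{J'}$ is centered and independent of $Y$. Taylor expansion at $Y$ gives

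$$K\,\mathbb E_m[R(Y)-R(Y')]=\mathbb E_m\langle\nabla R(Y),d_m\rangle+O(LK^{-3/2}).$$

The contributions of $R$ to the two expressions in (11) therefore differ by $O(LK^{-3/2})$. Together with (12), this proves part 1.

**Part 2.** If $\ell$ has degree at most two, then $H$ is constant, and (12) gives $\bar g^\ell=(1-1/K)\nabla_\theta[\ell(\mu)+V_H/K]$.

Conversely, write $\bar g^\ell_m=p_m\phi_m$, where $\phi_m=\mathbb E_m\langle\nabla\ell(Y),u_m-Y\rangle$. Each $\phi_m$ is a polynomial in $p$, and $\sum_mp_m\phi_m=0$. Hence softmax pulls the form $\sum_m\phi_m\,dp_m$ back to $\sum_m\bar g^\ell_m\,d\theta_m$.

Softmax is a submersion onto the open simplex. If $\bar g^\ell$ is a gradient, the first form is therefore closed. With $p=(1-\alpha-\beta,\alpha,\beta)$, this means

$$\partial_\beta(\phi_2-\phi_1)=\partial_\alpha(\phi_3-\phi_1).$$

By continuity, the identity also holds at $\alpha=\beta=0$.

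Choose residuals $x$, $x+Kv$ and $x+Kw$, and put $N(\cdot)=\nabla\ell(x+\cdot)$. To first order in $\beta$, at most one of the other $K-1$ draws is expert 3. The left side at the origin is thus

$$(K-1)\big[\langle N(v+w),(K-1)v-w\rangle-(K-1)\langle N(v),v\rangle+\langle N(w),w\rangle\big].$$

The right side is the same expression with $v$ and $w$ exchanged. Equating them gives

$$\langle N(v+w),v-w\rangle=\langle N(v),v\rangle-\langle N(w),w\rangle.$$

Differentiating in $w$ at $0$ yields $\nabla^2\ell(x+v)v=\nabla\ell(x+v)-\nabla\ell(x)$. Setting $v=-x$ shows that $\nabla\ell(x)=\nabla\ell(0)+\nabla^2\ell(0)x$ for all $x$. Hence $\ell$ is a polynomial of degree at most two. ∎
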